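\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm,nohead]{geometry}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The optimal error tolerance of inexact Newton's method\\ for functions with values in a cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cone inclusion problems in Banach space are considered under Robinson's condition and an affine invariant majorant condition. For every majorant function, the largest relative residual tolerance that guarantees convergence of the inexact Newton method is determined. It strictly exceeds the tolerance of Ferreira and Silva, and beyond it the method breaks down on a finite system of inequalities. A larger ball of starting points and a better asymptotic rate are also obtained. As applications, a necessary and sufficient criterion in closed form is given under the Lipschitz condition, and an explicit criterion under Smale's condition.

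\medskip\noindent
{\bf Keywords:} Cone inclusion, inexact Newton's method, majorant condition, optimal tolerance.
\end{abstract}

\section{Introduction}

This paper is concerned with the accuracy needed in the Newton subproblems for the inclusion
\begin{equation}\label{eq:inc}
F(x)\in C.
\end{equation}
Here $F$ is a continuously differentiable map from an open subset $\Omega$ of a reflexive Banach space $\X$ into a Banach space $\Y$, and $C\subset\Y$ is a nonempty closed convex cone. Equations and systems of inequalities both have this form.

Robinson \cite{Rob} extended Newton's method to \eqref{eq:inc} by taking as step a least norm solution of the linearized inclusion. He proved a Kantorovich theorem assuming that $F'$ is Lipschitz and that the convex process $T_{x_0}d:=F'(x_0)d-C$ is onto. Affine invariant versions and weaker hypotheses are due to Li and Ng \cite{LN12,LN16}. Ferreira \cite{Fer} gave a version under a majorant condition which is robust with respect to the starting point.

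Relative residual errors were introduced for equations by Dembo, Eisenstat and Steihaug \cite{DES}. Semi-local criteria for equations were given by Guo \cite{Guo}, Shen and Li \cite{SL}, Argyros and Hilout \cite{AH}, and Ferreira and Svaiter \cite{FSv}. Ferreira and Silva \cite{FSi} carried the analysis of \cite{FSv} over to \eqref{eq:inc}, for the iteration
\begin{gather}
z_{k+1}=z_k+d_k,\qquad d_k\in\argmin_{d\in\X}\{\|d\|:\ F(z_k)+F'(z_k)d+r_k\in C\},\label{eq:m1}\\
\max\{\|T_{x_0}^{-1}r_k\|,\ \|T_{x_0}^{-1}(-r_k)\|\}\le\theta\,\|T_{x_0}^{-1}[-F(z_k)]\|.\label{eq:m2}
\end{gather}
Given a majorant function $f:[0,R)\to\R$ and $\beta:=\sup(-f)$, their main theorem gives convergence from starting points within distance $\rho$ of $x_0$ when
\begin{equation}\label{eq:old}
\rho<\frac\beta2,\qquad \theta\le\tilde\theta_\rho:=\frac{\kappa_\rho}{2-\kappa_\rho},\qquad\text{where}\quad \kappa_\rho:=\sup_{\rho<t<R}\frac{-(f(t)+2\rho)}{|f'(\rho)|(t-\rho)}.
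\end{equation}
The later refinements \cite{AHM} of \cite{FSv} and \cite{AGE} of \cite{FSi} use further information on $F$, namely center majorants or majorants on restricted domains. For general set-valued inclusions, see \cite{DR13} for a local theory of inexact methods and \cite{Rou} for a recent semi-local analysis of a different method. All these criteria are sufficient conditions. We know of no earlier result identifying the best tolerance for \eqref{eq:m1}--\eqref{eq:m2}.

Our aim is to find it. For each $f$ we obtain a number $\theta_0^*$ such that the method started at $x_0$ converges on all problems majorized by $f$, for all permitted errors, if and only if $\theta\le\theta_0^*$. This number satisfies
\[
\theta_0^*>\tilde\theta_0,\qquad \frac{\beta}{\beta+3f(0)}\le\theta_0^*\le\frac{\beta}{\beta+2f(0)}.
\]
Thus no criterion depending on $f$ alone can allow a larger tolerance. In the Lipschitz case, with Kantorovich parameter $h<1/2$,
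\begin{equation}\label{eq:lipth}
\theta_0^*=\frac{4}{1+2h+\sqrt{1+8h-4h^2}}-1,\qquad\text{whereas}\qquad\tilde\theta_0=\frac{1-\sqrt{2h}}{1+\sqrt{2h}}.
\end{equation}
For small $h$, the fraction $1-\theta$ of the residual that each subproblem must remove drops from about $2\sqrt{2h}$ to about $6h$.

Apart from its first step, our scalar recurrence is that of \cite{FSv,FSi}. The new ingredients are a Lyapunov inequality for it, a sharper first step, and systems of inequalities on which it is attained exactly. These systems use a fresh coordinate at each iteration, a device familiar from lower complexity bounds \cite{NY}.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} states the main theorem and develops the preliminary estimates. The theorem is proved in Section~\ref{sec:conv} and specialized in Section~\ref{sec:spec}. Section~\ref{sec:fin} discusses its scope.

\subsection{Notation and auxiliary results}\label{sec:not}

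We write $B(x,\delta)$ and $B[x,\delta]$ for open and closed balls, $[s]_+:=\max\{s,0\}$, and $D^-$ for the left derivative. For $x\in\Omega$ and $y\in\Y$ let
\[
T_x^{-1}y:=\{d\in\X:\ F'(x)d-y\in C\},\qquad \|T_x^{-1}y\|:=\inf\{\|d\|:\ d\in T_x^{-1}y\},\qquad p(y):=\|T_{x_0}^{-1}y\|.
\]
The set $T_x^{-1}y$ is closed and convex, so by reflexivity it has an element of least norm whenever it is nonempty. \emph{Robinson's condition} at $x_0$ says that $T_{x_0}^{-1}y\neq\varnothing$ for all $y$. Under this condition the sublinear function $p$ is bounded on the unit ball \cite[Corollary 5C.2]{DR09}. Hence $p$ is continuous, and $p(\int_0^1G)\le\int_0^1p(G)$ for continuous $G:[0,1]\to\Y$. The definitions give
\begin{equation}\label{eq:p}
p(F'(x_0)d)\le\|d\|,\qquad p(-c)=0\quad(c\in C),\qquad \operatorname{dist}(y,C)\le\|F'(x_0)\|\,p(-y).
\end{equation}
For a bounded linear map $A:\X\to\Y$, put $\|T_{x_0}^{-1}A\|:=\sup_{\|d\|\le1}p(Ad)$.

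\section{Inexact Newton's method}\label{sec:main}

Let $0<R<\infty$ and let $f:[0,R)\to\R$ be continuously differentiable. As in \cite{FSi}, assume:
\begin{itemize}
\item[{\bf h1)}] $b:=f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing and convex;
\item[{\bf h3)}] $f$ has a zero in $(0,R)$.
\end{itemize}
Denote by $\mathcal P(f)$ the class of triples $(F,C,x_0)$, on arbitrary spaces as in \eqref{eq:inc}, for which Robinson's condition holds at $x_0$, $B(x_0,R)\subset\Omega$, $p(-F(x_0))\le b$, and
\begin{equation}\label{eq:maj}
\|T_{x_0}^{-1}[F'(y)-F'(x)]\|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|)
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<R$. These are the hypotheses of \cite{FSi}. Set
\[
a:=-f',\qquad \bar t:=\sup\{t\in[0,R):a(t)>0\},\qquad e_f(u,t):=f(u)-f(t)-f'(t)(u-t).
\]
If $\bar t=R$, extend $f$ and $a$ to $\bar t$ by continuity. Then $\beta=-f(\bar t)\ge0$ and $\int_t^{\bar t}a=f(t)+\beta$. Let $\rho_*\in[0,\bar t)$ be the solution of
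\[
f(\rho_*)=b-\beta/2 .
\]
For $0\le\rho<\bar t$ and $0\le\theta<1$, put $t_0:=\rho$, $v_0:=f(\rho)+2\rho$, $\hat v_0:=2b-f(\rho)$ and
\begin{equation}\label{eq:rec}
s_k:=\frac{\hat v_k+\theta v_k}{a(t_k)},\qquad t_{k+1}:=t_k+s_k,\qquad v_{k+1}=\hat v_{k+1}:=\theta v_k+e_f(t_{k+1},t_k).
\end{equation}
The recurrence stops if $t_{k+1}\ge\bar t$. We call $(\rho,\theta)$ \emph{admissible} if this never happens, and then write $t_\infty:=\lim t_k$. Observe that $b\le\hat v_0\le v_0$, with equalities when $\rho=0$.

\begin{theorem}\label{th:main}
Let $f$ satisfy {\bf h1}--{\bf h3} and let $0\le\rho\le\rho_*$. The tolerances $\theta$ for which $(\rho,\theta)$ is admissible form an interval $[0,\theta_\rho^*]$ with $\theta^*_\rho<1$, and the following statements hold.
\begin{enumerate}
\item[(i)] Let $\theta\le\theta_\rho^*$, $(F,C,x_0)\in\mathcal P(f)$ and $z_0\in B[x_0,\rho]$. For all choices of $r_k$ and $d_k$, the sequence \eqref{eq:m1}--\eqref{eq:m2} is well defined and converges to some $x_*\in B[x_0,t_\infty]$. With $\phi_k:=p(-F(z_k))$,
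\begin{equation}\label{eq:bounds}
\|z_k-x_0\|\le t_k,\qquad\|d_k\|\le s_k,\qquad \phi_k\le v_k.
\end{equation}
Also $\|x_*-z_k\|\le t_\infty-t_k$ and $v_k\le[\theta+(1-\theta^2)/4]^k\,v_0$. Finally, $F(x_*)\in C$ provided $x_*\in\Omega$, which is automatic unless both $\theta=\theta_\rho^*$ and $\bar t=R$.

\item[(ii)] If in addition $\theta<\theta_\rho^*$, then $t_\infty<\bar t$ and, with $a_\infty:=a(t_\infty)$,
\begin{equation}\label{eq:rate}
\phi_{k+1}\le\theta\phi_k+\frac{(1+\theta)^2D^-f'(t_\infty)}{2a_\infty^2}\,\phi_k^2 .
\end{equation}
For $\theta>0$, both $\phi_k$ and $\|x_*-z_k\|$ are $O(\theta^k)$. Unless $\{z_k\}$ is eventually constant,
\begin{equation}\label{eq:Q}
\limsup_{k\to\infty}\frac{\|x_*-z_{k+1}\|}{\|x_*-z_k\|}\le\frac{1+\theta}{1-\theta}\cdot\frac{\theta(2-a_\infty)}{a_\infty}.
\end{equation}

\item[(iii)] Put $\mu:=2\theta/(1+\theta)$. Then $\theta\le\theta_\rho^*$ whenever
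\begin{equation}\label{eq:crit}
a(\rho)^\mu\,[(1-\mu)\hat v_0+\mu v_0]\le(1-\mu)\int_\rho^{\bar t}a(t)^{1+\mu}\,dt .
\end{equation}
If $\beta>0$, then $\rho_*>\beta/2$, and $\theta_\rho^*>\tilde\theta_\rho$ for every $\rho<\beta/2$. Moreover,
\begin{equation}\label{eq:two}
\frac{\beta}{\beta+3b}\le\theta_0^*\le\frac{\beta}{\beta+2b}.
\end{equation}

\item[(iv)] Let $\rho=0$. If $\theta\le\theta_0^*$, then for every $n$ there are a finite system of inequalities in $\mathcal P(f)$ and a run of the method from $x_0$ with equality throughout \eqref{eq:bounds} for all $k<n$.

If $\theta_0^*<\theta<1$, there are such a system and a run from $x_0$ which breaks down at some $z_n$. When $\bar t<R$, the point $z_n$ is not a solution and its subproblem is infeasible for every $r_n$ allowed by \eqref{eq:m2}. When $\bar t=R$, it lies outside $\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\rho=0$, condition \eqref{eq:old} requires $b\le\int_0^{\bar t}[a-\mu]_+$, while \eqref{eq:crit} reads $b\le(1-\mu)\int_0^{\bar t}a^{1+\mu}$. In this case $(t_k,v_k-f(t_k))$ is the scalar sequence of \cite{FSv,FSi}. For $\theta\le\tilde\theta_0$, \cite[Lemma 4.2]{FSv} therefore gives $v_k\le[(1+\theta^2)/2]^kb$ and $a_\infty\ge\kappa_0$. So the residual bound of \cite{FSi} is retained, and \eqref{eq:Q} improves the factor $\frac{1+\theta}{1-\theta}\big[\frac{1+\theta}2+\frac{2\theta}{\kappa_0}\big]$ stated there. Since $v_k\ge\theta^kb$, item (iv) shows that no residual bound uniform over $\mathcal P(f)$ decays faster than $\theta^k$.
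\end{remark}

\subsection{Preliminary results}

\subsubsection{The majorant function}

Difference quotients of the convex function $f'$ are nondecreasing in both endpoints. Hence
\begin{equation}\label{eq:mono}
\frac{e_f(t+s,t)}{s^2}=\int_0^1\frac{f'(t+\tau s)-f'(t)}{\tau s}\,\tau\,d\tau\quad\text{is nondecreasing in $t$ and in $s>0$.}
\end{equation}
Whenever $t_{k+1}\le\bar t$, write
\[
a_k:=a(t_k),\qquad\Delta_k:=a_k-a_{k+1},\qquad e_k:=e_f(t_{k+1},t_k),\qquad w_k:=(1-\mu)\hat v_k+\mu v_k .
\]
From convexity of $f'$, \eqref{eq:rec} and $1-\mu=(1-\theta)/(1+\theta)$ we get
\begin{gather}
0<e_k\le\tfrac12\Delta_ks_k,\qquad \int_{t_k}^{t_{k+1}}a=a_ks_k-e_k,\label{eq:e}\\
w_{k+1}=w_k-(1-\mu)a_ks_k+e_k,\qquad w_k\ge\frac{a_ks_k}{1+\theta}=\Big(1-\frac\mu2\Big)a_ks_k,\label{eq:w}\\
\hat v_{k+1}-f(t_{k+1})=\hat v_k-f(t_k)+2\theta v_k.\label{eq:eps}
\end{gather}
The following Lyapunov inequality is the source of \eqref{eq:crit}.

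\begin{lemma}\label{l:lyap}
If $t_{k+1}<\bar t$, then $a_k^\mu w_k-a_{k+1}^\mu w_{k+1}\ge(1-\mu)\int_{t_k}^{t_{k+1}}a^{1+\mu}$.
\end{lemma}
\begin{proof}
Let $q:=a_{k+1}/a_k\in(0,1)$ and $m:=e_k/(a_ks_k)$. By \eqref{eq:e}, $0<m\le(1-q)/2$. By \eqref{eq:w},
\[
a_k^\mu w_k-a_{k+1}^\mu w_{k+1}=a_k^\mu\big[(1-q^\mu)w_k+q^\mu(1-\mu-m)a_ks_k\big]\ge a_k^{1+\mu}s_k\Big[1-\frac\mu2-q^\mu\Big(\frac\mu2+m\Big)\Big].
\]
Bound $x^{1+\mu}$ on $[q,1]$ by its chord and take $x=a(t)/a_k$. This gives
\[
\int_{t_k}^{t_{k+1}}a^{1+\mu}\le a_k^{1+\mu}s_k\Big[1-m\,\frac{1-q^{1+\mu}}{1-q}\Big].
\]
It therefore suffices to show that the affine function
\[
H(m):=1-\frac\mu2-q^\mu\Big(\frac\mu2+m\Big)-(1-\mu)\Big[1-m\,\frac{1-q^{1+\mu}}{1-q}\Big]
\]
is nonnegative at $0$ and at $(1-q)/2$. We have $2H(0)=\mu(1-q^\mu)\ge0$. Also $2H((1-q)/2)=1+\mu q^{1+\mu}-(1+\mu)q^\mu$, which is nonnegative by the weighted arithmetic--geometric mean inequality.
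\end{proof}

\begin{proposition}\label{p:crit}
Condition \eqref{eq:crit} implies that $(\rho,\theta)$ is admissible. Conversely, if $(\rho,\theta)$ is admissible, then for all $k$
\begin{equation}\label{eq:nec}
w_k\le(1-\mu)\int_{t_k}^{\bar t}a,\qquad a_ks_k\le(1-\theta)\int_{t_k}^{\bar t}a,\qquad v_{k+1}\le\Big(\theta+\frac{1-\theta^2}{4}\Big)v_k .
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $t_k<\bar t$ and $a_k^\mu w_k\le(1-\mu)\int_{t_k}^{\bar t}a^{1+\mu}$. For $k=0$ this is \eqref{eq:crit}. Since $a$ is strictly decreasing, $w_k<(1-\mu)a_k(\bar t-t_k)$. Then \eqref{eq:w} gives $s_k<(1-\theta)(\bar t-t_k)$, so $t_{k+1}<\bar t$. Lemma~\ref{l:lyap} carries the supposition over to $k+1$.

Now let $(\rho,\theta)$ be admissible. For $k\ge1$ we have $w_k=v_k\le s_k\to0$. By \eqref{eq:e} and \eqref{eq:w}, $w_k-w_{k+1}\le(1-\mu)\int_{t_k}^{t_{k+1}}a$. Summation proves the first inequality in \eqref{eq:nec}, and the second follows from \eqref{eq:w}.

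Take $q$ and $m$ as in Lemma~\ref{l:lyap}. Beyond $t_{k+1}$, the concave function $a$ lies below its secant through $t_k$ and $t_{k+1}$. Using $q\le1-2m$, we obtain
\[
\int_{t_k}^{\bar t}a\le a_ks_k\Big[1-m+\frac{q^2}{2(1-q)}\Big]\le\frac{a_ks_k}{4m}.
\]
Hence $m\le(1-\theta)/4$, and $v_{k+1}=\theta v_k+ma_ks_k\le[\theta+m(1+\theta)]v_k$ gives the last inequality.
\end{proof}

We next vary the parameters. Keep $f'$ fixed and regard \eqref{eq:rec} as depending on $P=(b,\rho,\theta)$ in $\Pi:=(0,\infty)\times[0,\bar t)\times[0,1)$, ordered componentwise. Let $\mathcal A_n$ be the set of $P$ for which $t_0,\dots,t_n<\bar t$.

\begin{lemma}\label{l:comp}
\begin{enumerate}
\item[(a)] The set $\mathcal A_n$ is open in $\Pi$, and contains with each of its points all smaller points of $\Pi$. On $\mathcal A_n$, the quantities $v_n$, $\hat v_n$, $s_n$, $t_{n+1}$ are positive, continuous and nondecreasing.
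\item[(b)] If $n\ge1$ and $P\in\Pi$ is the limit of a nondecreasing sequence $P_1,P_2,\dots$ in $\mathcal A_n$, then $P\in\mathcal A_{n-1}$ and $t_n(P)\le\bar t$.
\item[(c)] If $(\rho,\theta)$ is not admissible, there are $n\ge2$ and $\lambda\in(0,1]$ such that $t_{n-1}<t_n=\bar t$ for the parameters $(\lambda b,\lambda\rho,\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both $\hat v_0=b+\int_0^\rho a$ and $v_0=b+\int_0^\rho(2-a)$ are continuous and nondecreasing in $P$. So (a) follows by induction from \eqref{eq:rec} and \eqref{eq:mono}.

For (b), note that $P\in\mathcal A_0$. If $P\in\mathcal A_{k-1}$ and $k<n$, then $t_k(P)=\lim_i t_k(P_i)\le\bar t-s_k(P_1)<\bar t$. Thus $P\in\mathcal A_{n-1}$, and $t_n(P)\le\bar t$ by continuity.

For (c), choose $n\ge2$ with $(b,\rho,\theta)\notin\mathcal A_n$. For small $\lambda'>0$, the parameters $(\lambda'b,\lambda'\rho,\theta)$ satisfy \eqref{eq:crit}. By (a), the values $\lambda'\in(0,1]$ for which they lie in $\mathcal A_n$ form a nonempty interval $(0,\lambda)$. At $\lambda$, item (b) gives $t_{n-1}<t_n\le\bar t$, and $t_n<\bar t$ is excluded.
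\end{proof}

\begin{corollary}\label{c:thr}
For $\rho\le\rho_*$ the admissible tolerances form an interval $[0,\theta^*_\rho]$ with $\theta_\rho^*<1$. For $\rho>\rho_*$ there are none. Item (iii) of Theorem~\ref{th:main} holds.
\end{corollary}
\begin{proof}
By Proposition~\ref{p:crit}, $(\rho,0)$ is admissible if and only if $\hat v_0\le f(\rho)+\beta$, that is, $\rho\le\rho_*$. For any admissible pair, \eqref{eq:nec} gives $b\le w_0\le(1-\mu)(b+\beta)$, that is, $\theta\le\beta/(\beta+2b)<1$. Lemma~\ref{l:comp}(a),(b) now shows that the admissible tolerances form a closed interval. If $\beta>0$, then $\beta/2=\int_0^{\rho_*}a<\rho_*$.

Let $\rho<\beta/2$ and $\theta=\tilde\theta_\rho$, so that $\mu=\kappa_\rho$. We have $0<\kappa_\rho\le1-v_0/(a_0R)<1$ by convexity of $f$. The definition of $\kappa_\rho$ gives
\[
0=\inf_{\rho<t<R}\big[f(t)+2\rho+\mu a_0(t-\rho)\big]\ge v_0-\int_\rho^{\bar t}[a-\mu a_0]_+ .
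\]
For $0<x<1$, Bernoulli's inequality yields $(1-\mu)x^{1+\mu}\ge1-\mu-(1-\mu^2)(1-x)>x-\mu$. Taking $x=a(t)/a_0$ and using $w_0\le v_0$, we see that \eqref{eq:crit} holds strictly. It then holds for slightly larger $\theta$, so $\theta_\rho^*>\tilde\theta_\rho$.

It remains to prove the lower bound in \eqref{eq:two}. For $0\le y\le1$, let $l(y)$ be the length of $\{t\in[0,\bar t]:a(t)\ge y\}$. This function is concave and $l(1)=0$, so $l(y)/(1-y)$ is nondecreasing. Chebyshev's integral inequality for the probability measure $2(1-y)\,dy$ gives
\[
\int_0^{\bar t}a^{1+\mu}=\int_0^1(1+\mu)y^\mu\,l(y)\,dy\ge\frac{2}{2+\mu}\int_0^1l(y)\,dy=\frac{2(b+\beta)}{2+\mu}.
\]
So \eqref{eq:crit} holds for $\rho=0$ if $b\le(b+\beta)(1-\theta)/(1+2\theta)$, that is, if $\theta\le\beta/(\beta+3b)$.
\end{proof}

Criterion \eqref{eq:crit} is exact at $\theta=0$. For $\rho=0$ it is also asymptotically exact as $\theta\to1$, by the next result.

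\begin{proposition}\label{p:asy}
If $f'$ is fixed and $b\to0$, then $1-\theta_0^*=2b\big/\int_0^{\bar t}a^2+o(b)$.
\end{proposition}
\begin{proof}
Take $\rho=0$, $\theta=\theta_0^*$ and $\delta:=1-\theta$. By \eqref{eq:two}, $\delta\to0$. Since \eqref{eq:crit} fails for all larger tolerances, $b\ge(1-\mu)\int_0^{\bar t}a^{1+\mu}\ge(\delta/2)\int_0^{\bar t}a^2$.

For the reverse estimate, \eqref{eq:rec} gives
\[
(1+\theta)(a_kv_k-a_{k+1}v_{k+1})=\delta a_ka_{k+1}s_k+\Delta_k^2s_k+\delta a_{k+1}e_k+a_{k+1}(\Delta_ks_k-2e_k).
\]
Sum over $k$, using $s_k\le\delta\bar t$ from \eqref{eq:nec} and $\sum\Delta_k\le1$. The left side sums to $(1+\theta)b$. Since $a$ is decreasing, the first term on the right sums to at most $\delta(\int_0^{\bar t}a^2+\delta\bar t)$. The second sums to $o(\delta)$ by uniform continuity of $a$, and the third to $O(\delta^2)$ by \eqref{eq:e}. For any constants $c_k$,
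\[
0\le\Delta_ks_k-2e_k=\int_{t_k}^{t_{k+1}}(2\tau-t_k-t_{k+1})(f''(\tau)-c_k)\,d\tau\le\delta\bar t\int_{t_k}^{t_{k+1}}|f''-c_k| .
\]
Approximating $f''$ in $L^1(0,\bar t)$ by a function $g$ continuous on $[0,\bar t]$, and taking $c_k=g(t_k)$, shows that the last term sums to $o(\delta)$. Thus $b\le(\delta/2)\int_0^{\bar t}a^2+o(\delta)$.
\end{proof}

\subsubsection{Relationships between the majorant and nonlinear functions}

Let $(F,C,x_0)\in\mathcal P(f)$ and $E_F(y,x):=F(y)-F(x)-F'(x)(y-x)$. Except for \eqref{eq:back}, the estimates below appear in \cite{Fer,FSi}. Short proofs are included for completeness.

\begin{lemma}\label{l:inv}
If $\|x-x_0\|\le t<\bar t$, then $\|T_x^{-1}y\|\le p(y)/a(t)$ for all $y\in\Y$, and $p(F'(x)d)\le(2-a(t))\|d\|$ for all $d\in\X$.
\end{lemma}
\begin{proof}
Let $A:=F'(x)-F'(x_0)$. By \eqref{eq:maj}, $p(Ad)\le(1-a(t))\|d\|$, which with \eqref{eq:p} proves the second claim. Choose least norm elements $d^0\in T_{x_0}^{-1}y$ and $d^{i+1}\in T_{x_0}^{-1}(-Ad^i)$. Then $\|d^i\|\le(1-a(t))^ip(y)$, so $d:=\sum_id^i$ has norm at most $p(y)/a(t)$. Adding the defining inclusions gives $F'(x_0)d+Ad-y\in C$.
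\end{proof}

\begin{lemma}\label{l:tay}
If $\|x-x_0\|\le t$, $\|y-x\|\le s$, $s>0$ and $t+s<R$, then $p(\pm E_F(y,x))\le e_f(t+s,t)\|y-x\|^2/s^2$. If $\delta:=\|z-x_0\|<R$, then
\begin{equation}\label{eq:back}
p(E_F(x_0,z))\le\int_0^\delta a-\delta a(\delta).
\end{equation}
\end{lemma}
\begin{proof}
Apply $p$ and \eqref{eq:maj} to $\pm E_F(y,x)=\pm\int_0^1[F'(x+\tau(y-x))-F'(x)](y-x)\,d\tau$. The resulting bound is $e_f(\|x-x_0\|+\|y-x\|,\|x-x_0\|)$, and \eqref{eq:mono} gives the first claim. Likewise, $E_F(x_0,z)=\int_0^1[F'(z)-F'(x_0+\tau(z-x_0))](z-x_0)\,d\tau$ gives $p(E_F(x_0,z))\le\delta\int_0^1[a(\tau\delta)-a(\delta)]\,d\tau$.
\end{proof}

\section{Convergence analysis of the inexact Newton method}\label{sec:conv}

We first bound a single iteration, then construct problems on which the bounds are attained, and finally prove Theorem~\ref{th:main}.

\subsection{The inexact Newton iteration}

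\begin{proposition}\label{p:step}
Let $(\rho,\theta)$ be admissible and $(F,C,x_0)\in\mathcal P(f)$. Suppose that $\|z_k-x_0\|\le t_k$ and $\phi_k\le v_k$. Then \eqref{eq:m1} has a solution for every $r_k$ satisfying \eqref{eq:m2}, and every solution satisfies
\[
\|d_k\|\le\min\Big\{s_k,\ \frac{(1+\theta)\phi_k}{a_k}\Big\},\qquad \phi_{k+1}\le\theta\phi_k+\frac{e_k}{s_k^2}\|d_k\|^2\le v_{k+1}.
\]
\end{proposition}
\begin{proof}
The feasible set of \eqref{eq:m1} is $T_{z_k}^{-1}[-F(z_k)-r_k]$. Lemma~\ref{l:inv} gives existence and $\|d_k\|\le(1+\theta)\phi_k/a_k$. For $k\ge1$ this is at most $s_k$.

For $k=0$, we compare $d_0$ with a step passing through $x_0$. Let $\delta:=\|z_0-x_0\|\le\rho$. Since $F(z_0)+F'(z_0)(x_0-z_0)=F(x_0)-E_F(x_0,z_0)$, the vector $x_0-z_0+d$ is feasible for every $d\in T_{z_0}^{-1}[-F(x_0)+E_F(x_0,z_0)-r_0]$. By Lemma~\ref{l:inv} and \eqref{eq:back},
\[
\|d_0\|\le\delta+\frac{b+\int_0^\delta a-\delta a(\delta)+\theta v_0}{a(\delta)}=\frac{b+\int_0^\delta a+\theta v_0}{a(\delta)}\le s_0 .
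\]
Finally, $-F(z_{k+1})=r_k-E_F(z_{k+1},z_k)-c$ with $c=F(z_k)+F'(z_k)d_k+r_k\in C$. The bound on $\phi_{k+1}$ follows from \eqref{eq:m2}, \eqref{eq:p} and Lemma~\ref{l:tay}.
\end{proof}

\subsection{Worst-case problems}\label{sec:worst}

Throughout this subsection $n\ge1$ and $t_{n-1}<t_n\le\bar t$. The index set $I$ is either $\{0,\dots,n\}$, in which case $\rho=0$, or $\{-1,0,\dots,n\}$, in which case we put $s_{-1}:=\rho$. Let $\X=\Y=\R^I$ with the $\ell_1$ norm, coordinates $\xi_i$ and unit vectors $\mathbf u_i$. Let $C$ be the nonpositive orthant and $x_0=0$. Define
\[
z_j:=\sum_{i<j}s_i\mathbf u_i\quad(0\le j\le n),\qquad S_k(x):=\sum_{i<k}\xi_i,\qquad U_k(x):=\sum_{i\ge k}\xi_i .
\]
Then $\|z_j\|=t_j$.

\begin{lemma}\label{l:real}
Let $F=(F_k)_{k\in I}$ be continuously differentiable on $\Omega\supset B(0,R)$. Suppose that for all $i,k\in I$ and $0\le j<n$:
\begin{enumerate}
\item[(a)] $F_k(0)\le b$, $|\partial_iF_k(0)|\le1$, $\partial_nF_k(0)=-1$, and $|\partial_iF_k(y)-\partial_iF_k(x)|$ is at most the right side of \eqref{eq:maj};
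\item[(b)] $\max_{l\in I}F_l(z_j)=v_j$ and $F_k(z_j)+s_j\partial_jF_k(z_j)\le\theta v_j$;
\item[(c)] $F_j(z_j)=\hat v_j$, $\partial_jF_j(z_j)=-a_j$ and $|\partial_iF_j(z_j)|\le a_j$.
\end{enumerate}
Then $(F,C,0)\in\mathcal P(f)$, and $z_0,\dots,z_n$ is a run of \eqref{eq:m1}--\eqref{eq:m2} with $\phi_j=v_j$ for $j<n$. Suppose also that
\begin{enumerate}
\item[(d)] $z_n\in\Omega$, $F_n'(z_n)=0$ and $F_n(z_n)>\theta\max_k[F_k(z_n)]_+$.
\end{enumerate}
Then $F(z_n)\notin C$, and the subproblem at $z_n$ is infeasible for every allowed $r_n$.
\end{lemma}
\begin{proof}
By (a), $|F_k'(0)d|\le\|d\|$ and $F'(0)\mathbf u_n=(-1,\dots,-1)$. Hence $p(-y)=\max_k[y_k]_+$. It follows that $\max\{p(r),p(-r)\}=\|r\|_\infty$, and that $\|T_0^{-1}A\|$ is the largest modulus of an entry of the matrix $A$. So (a) gives membership in $\mathcal P(f)$, and (b) gives $\phi_j=v_j$.

Let $r_j$ have $j$th component $\theta v_j$ and all other components $-\theta v_j$. It satisfies \eqref{eq:m2}. By (b), (c) and $a_js_j=\hat v_j+\theta v_j$, the step $s_j\mathbf u_j$ is feasible. Every feasible $d$ satisfies $\hat v_j+\theta v_j\le-F_j'(z_j)d\le a_j\|d\|$, so this step has least norm.

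Under (d), the $n$th inequality of the subproblem at $z_n$ requires $\|r_n\|_\infty\ge F_n(z_n)>\theta\phi_n$, contrary to \eqref{eq:m2}.
\end{proof}

The $k$th inequality must determine the $k$th step without interfering with the earlier ones. The next lemma provides the one-dimensional profile for this. Extend $f$ by $f(t):=b-t$ for $t<0$. Then $f'$ is still convex, and we write $f''$ for its right derivative, which is nonnegative and nondecreasing.

\begin{lemma}\label{l:chi}
Let $\rho=0$ and $1\le k<n$. There is a function $\chi=\chi_k$ on $(-\infty,R)$ with locally Lipschitz derivative such that $|\chi''|\le f''$ almost everywhere, $|\chi'(0)|\le1$, $\chi(t_k)=v_k$, $\chi'(t_k)=a_k$, and
\begin{equation}\label{eq:chi}
\chi(t_j)\le v_j,\qquad \ell_j:=\chi(t_j)+s_j\chi'(t_j)\le\theta v_j\qquad(0\le j<k).
\end{equation}
\end{lemma}
\begin{proof}
For $0\le i<l<n$, convexity of $f'$ and $t_{l+1}\le\bar t$ give $\Delta_i/s_i\le\Delta_l/s_l\le a_l/s_l$. Since $a_js_j=(1+\theta)v_j$ for all $j$, this means
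\begin{equation}\label{eq:star}
\frac{\Delta_i}{a_i}\,v_l\le\frac{a_l^2}{a_i^2}\,v_i .
\end{equation}
Put $q:=a_k/a_{k-1}\in(0,1)$. Take $(i,l)=(k-1,k)$ and use $v_k\ge\theta v_{k-1}$ to get
\begin{equation}\label{eq:q}
\theta(1-q)\le q^2,\qquad\text{and hence}\qquad q\ge\theta/(1+\theta).
\end{equation}
By \eqref{eq:e}, $e_{j-1}\le a_{j-1}s_{j-1}/2\le v_{j-1}$, so $v_j\le(1+\theta)v_{j-1}$. As $\theta-q\le\theta^2/(1+\theta)$, we conclude that
\begin{equation}\label{eq:key}
(1-q)(\theta-q)v_j\le(1-q)\theta^2v_{j-1}\le\theta q^2v_{j-1}\qquad(1\le j<k).
\end{equation}

Let $y_j(\tau):=f'(\tau)-f'(t_j)$. Define $\chi$ by $\chi(t_k)=v_k$ and, for $\tau\in[t_j,t_{j+1}]$,
\[
\chi'(\tau):=\begin{cases}(2q-1)a_j+y_j(\tau)-2\,[y_j(\tau)-(1-q)\Delta_j]_+,& 0\le j\le k-2,\\ (2q-1)a_j+y_j(\tau),& j=k-1.\end{cases}
\]
For $j\le k-2$ the value at $t_{j+1}$ is $(2q-1)a_{j+1}$, so the pieces match. Extend $\chi'$ continuously by constants outside $[0,t_k]$. Then $|\chi''|\le f''$ almost everywhere, $\chi'(0)=2q-1$ and $\chi'(t_k)=a_k$.

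Convexity of $y_j$ gives $y_j(q\tau+(1-q)t_{j+1})-(1-q)\Delta_j\le q\,y_j(\tau)$ for $\tau\in[t_j,t_{j+1}]$. In particular, $[y_j-(1-q)\Delta_j]_+$ vanishes to the left of $qt_j+(1-q)t_{j+1}$. A change of variable then bounds its integral over $[t_j,t_{j+1}]$ by $q^2\int_{t_j}^{t_{j+1}}y_j=q^2e_j$. Therefore
\begin{equation}\label{eq:ell}
\ell_j\le\chi(t_{j+1})-(1-2q^2)e_j\qquad(0\le j\le k-2).
\end{equation}

We prove \eqref{eq:chi} by downward induction, starting from $\ell_{k-1}=v_k-e_{k-1}=\theta v_{k-1}$. If $\ell_j\le\theta v_j$, then by \eqref{eq:q}
\[
\chi(t_j)=\ell_j-(2q-1)(1+\theta)v_j\le v_j-2[(1+\theta)q-\theta]v_j\le v_j .
\]
If $j\ge1$, insert the middle bound and $e_{j-1}=v_j-\theta v_{j-1}$ into \eqref{eq:ell}. By \eqref{eq:key},
\[
\ell_{j-1}\le\theta v_{j-1}+2\big[(1-q)(\theta-q)v_j-\theta q^2v_{j-1}\big]\le\theta v_{j-1}.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:worst}
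Let $\rho=0$, $I=\{0,\dots,n\}$ and $\Omega=B(0,R)$. There is a map $F$ satisfying (a)--(c) of Lemma~\ref{l:real}. If $\theta>0$ and $t_n=\bar t<R$, it also satisfies (d).
\end{proposition}
\begin{proof}
Let $v_{\min}:=\min_{0\le j<n}v_j$. Take $\chi_1,\dots,\chi_{n-1}$ from Lemma~\ref{l:chi}, and the constant functions $\chi_0:=b$ and $\chi_n:=\theta v_{\min}$. Note that $\chi_n$ also satisfies \eqref{eq:chi}. With $S=S_k(x)$ and $U=U_k(x)$, define
\[
F_k(x):=\chi_k(S)+\sgn(U)\,[f(S+|U|)-f(S)],\qquad 0\le k\le n .
\]
This function is continuously differentiable, with
\[
\partial_iF_k=f'(S+|U|)\quad(i\ge k),\qquad \partial_iF_k=\chi_k'(S)+\sgn(U)\,[f'(S+|U|)-f'(S)]\quad(i<k).
\]
These formulas and Lemma~\ref{l:chi} give (c), as well as the conditions at $0$ in (a).

Regard $\partial_iF_k$ as a function of $(S,U)$. Along any line parallel to an axis, it is locally Lipschitz with derivative at most $f''(S+|U|)$ in modulus, almost everywhere. For $i<k$ and the $S$ direction, this follows from
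\[
|\chi_k''(S)|+|f''(S+|U|)-f''(S)|\le f''(S+|U|).
\]
The other cases are immediate. Join $(S_k(x),U_k(x))$ to $(S_k(y),U_k(y))$ by two segments parallel to the axes. Their total length is at most $\|y-x\|$, and after length $\tau$ we have $S+|U|\le\|x\|+\tau$. So $|\partial_iF_k(y)-\partial_iF_k(x)|\le\int_0^{\|y-x\|}f''(\|x\|+\tau)\,d\tau$, which completes (a).

For $k>j$ we have $F_k(z_j)=\chi_k(t_j)$ and $\partial_jF_k(z_j)=\chi_k'(t_j)$, so \eqref{eq:chi} applies. For $k\le j<n$, \eqref{eq:eps} gives
\begin{equation}\label{eq:oldrows}
F_k(z_j)=\hat v_k-f(t_k)+f(t_j)\le\hat v_j,\qquad F_k(z_j)+s_j\partial_jF_k(z_j)\le\hat v_j-a_js_j=-\theta v_j .
\end{equation}
Together with $F_j(z_j)=v_j$, this proves (b).

Now let $\theta>0$ and $t_n=\bar t<R$. Then $f'(t_n)=0$, so $F_n'(z_n)=0$, while $F_n(z_n)=\theta v_{\min}>0$. For $k<n$, \eqref{eq:eps} and \eqref{eq:e} give
\begin{equation}\label{eq:last}
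F_k(z_n)\le v_{n-1}-a_{n-1}s_{n-1}+e_{n-1}\le\tfrac12(1-\theta)v_{n-1}.
\end{equation}
So (d) follows once we show $v_{\min}\ge(1-\theta)v_{n-1}$. Let $v_{\min}=v_j$; we may assume $j<n-1$. Then $v_{j+1}\ge v_j$, whence $(1-\theta)v_j\le e_j\le\Delta_js_j/2\le v_j\Delta_j/a_j$. Thus $\Delta_j/a_j\ge1-\theta$, and \eqref{eq:star} with $(i,l)=(j,n-1)$ gives $(1-\theta)v_{n-1}\le v_j$.
\end{proof}

\subsection{Convergence analysis}

\begin{proof}[{\bf Proof of Theorem~\ref{th:main}}]
The existence of $\theta_\rho^*$ and item (iii) are contained in Corollary~\ref{c:thr}.

(i) Write $-F(z_0)=-F(x_0)+F'(x_0)(x_0-z_0)-E_F(z_0,x_0)$. By \eqref{eq:p} and Lemma~\ref{l:tay}, $\phi_0\le b+\rho+e_f(\rho,0)=v_0$. Proposition~\ref{p:step} and induction show that the sequence is well defined and satisfies \eqref{eq:bounds}. Since $\sum s_k<\infty$, it converges, and $\|x_*-z_k\|\le t_\infty-t_k$. The bound on $v_k$ follows from \eqref{eq:nec}. By \eqref{eq:p}, $\operatorname{dist}(F(z_k),C)\to0$, so $F(x_*)\in C$ if $x_*\in\Omega$.

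Each $s_k$ is nondecreasing in $\theta$, and $s_0$ is strictly increasing. Hence $t_\infty<\bar t$ for $\theta<\theta_\rho^*$. It follows that $t_\infty<R$, and so $x_*\in\Omega$, unless $\theta=\theta_\rho^*$ and $\bar t=R$.

(ii) By \eqref{eq:e}, $e_k/s_k^2\le D^-f'(t_\infty)/2$. So Proposition~\ref{p:step} gives \eqref{eq:rate}, which we write as $\phi_{k+1}\le(\theta+K\phi_k)\phi_k$. For $\theta>0$ it implies $\phi_k\le\theta^k\phi_0\exp(K\theta^{-1}\sum_jv_j)$, and the sum is finite. Furthermore,
\begin{equation}\label{eq:equiv}
\frac{\phi_k}{2-a_\infty}\le\|x_*-z_k\|\le\frac{1+\theta}{a_\infty}\sum_{j\ge k}\phi_j .
\end{equation}
The right inequality follows from Proposition~\ref{p:step}. For the left one, $F(x_*)\in C$ gives $\phi_k\le p(F(x_*)-F(z_k))$, and we integrate the second bound of Lemma~\ref{l:inv} along $[z_k,x_*]$. Thus $\|x_*-z_k\|=O(\theta^k)$ for $\theta>0$.

If some $z_k$ equals $x_*$, then $\phi_k=0$ and the sequence is constant from then on. Otherwise, \eqref{eq:rate} gives $\sum_{j>k}\phi_j\le[\theta/(1-\theta)+o(1)]\phi_k$, and \eqref{eq:Q} follows from \eqref{eq:equiv}.

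(iv) For $\theta\le\theta_0^*$, combine Proposition~\ref{p:worst} and Lemma~\ref{l:real}. For $\theta>\theta_0^*$, take $n$ and $\lambda$ from Lemma~\ref{l:comp}(c). The function $f_\lambda:=f-(1-\lambda)b$ satisfies {\bf h1}--{\bf h3}, and $\mathcal P(f_\lambda)\subset\mathcal P(f)$. Applying the same two results to $f_\lambda$ produces a run with $\|z_n\|=\bar t$. If $\bar t=R$, then $z_n\notin\Omega$. If $\bar t<R$, condition (d) holds and gives the stated breakdown.
\end{proof}

\section{Special cases}\label{sec:spec}

\subsection{Under affine invariant Lipschitz condition}

Here the whole admissible region has a closed form, and it is optimal for $\rho>0$ as well. Let $L>0$ and $R\ge1/L$. Consider problems satisfying Robinson's condition at $x_0$, with $B(x_0,R)\subset\Omega$ and
\begin{equation}\label{eq:lip}
p(-F(x_0))\le b,\qquad\|T_{x_0}^{-1}[F'(y)-F'(x)]\|\le L\|y-x\|\quad(x,y\in B(x_0,R)).
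\end{equation}
They belong to $\mathcal P(f)$ for $f(t)=Lt^2/2-t+b$. For this function $\bar t=1/L$ and
\[
v_0=b+\rho+\frac{L\rho^2}2,\qquad \hat v_0=b+\rho-\frac{L\rho^2}2,\qquad s_0=\frac{\hat v_0+\theta v_0}{1-L\rho}.
\]

\begin{theorem}\label{th:lip}
Let $0<h:=bL<1/2$, $0\le\rho<1/L$, $0\le\theta<1$ and $\sigma_\theta:=\big(5+\theta-\sqrt{9+26\theta+\theta^2}\big)/4$. If
\begin{equation}\label{eq:lipcrit}
L(\rho+s_0)+\sqrt{\frac{(1+\theta)L}{\sigma_\theta}\Big(\theta v_0+\frac{Ls_0^2}{2}\Big)}\le1,
\end{equation}
then the conclusions of Theorem~\ref{th:main}(i) hold for every such problem and every $z_0\in B[x_0,\rho]$. Those of item (ii) hold if the inequality is strict.

If \eqref{eq:lipcrit} fails, there is a finite system of quadratic inequalities satisfying Robinson's condition and \eqref{eq:lip} on the whole space, and a run starting in $B[x_0,\rho]$, which reaches a point where the subproblem is infeasible for every allowed residual.

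For $\rho=0$, condition \eqref{eq:lipcrit} means $\theta\le\theta_0^*$, with $\theta_0^*$ given by \eqref{eq:lipth}. For $\theta=0$, it means $\rho\le\rho_*=\big(1-\sqrt{h+1/2}\big)/L$.
\end{theorem}

\begin{proof}
We first identify the admissible pairs, by the classical method of recurrence relations of Kantorovich. Put $\omega_k:=Ls_k/a_k$. Then $a_{k+1}=(1-\omega_k)a_k$, so $t_{k+1}<\bar t$ if and only if $\omega_k<1$. If $\omega_k<1$ and $\hat v_k=v_k$, then \eqref{eq:rec} gives
\[
\omega_{k+1}=\omega_k\psi(\omega_k),\qquad\psi(\omega):=\frac{\theta+(1+\theta)\omega/2}{(1-\omega)^2}.
\]
On $[0,1)$ the function $\psi$ increases strictly from $\theta$ to $\infty$, and $\psi(\sigma_\theta)=1$. If $\omega_1\le\sigma_\theta$, the sequence is nonincreasing from $k=1$ on. If $\omega_1>\sigma_\theta$, it grows at least geometrically until it is at least $1$. So admissibility is equivalent to $t_1<1/L$ and $\omega_1=(1+\theta)Lv_1/a_1^2\le\sigma_\theta$, which is \eqref{eq:lipcrit}. Strict inequality implies $\theta<\theta_\rho^*$ by continuity.

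For $\rho=0$ the same argument starts at $\omega_0=(1+\theta)h<1$. The condition $\psi(\omega_0)\le1$ reads
\[
(h/2-h^2)(1+\theta)^2+(1+2h)(1+\theta)\le2,
\]
which gives \eqref{eq:lipth}. For $\theta=0$, use Corollary~\ref{c:thr} with $\beta=1/(2L)-b$.

Suppose now that \eqref{eq:lipcrit} fails. By Lemma~\ref{l:comp}(c), after decreasing $b$ and $\rho$ we may assume $t_n=1/L$ for some $n\ge2$. Since $\hat v_0\ge a_0\rho$ and $v_0=\hat v_0+L\rho^2$, we have
\begin{equation}\label{eq:s0}
s_0\ge\rho,\qquad s_0\ge\hat v_0/a_0=\hat v_0+L\rho\,\hat v_0/a_0\ge v_0 .
\end{equation}
We claim that
\begin{equation}\label{eq:as}
a_{j+1}s_j\ge\theta v_j\qquad(0\le j\le n-2).
\end{equation}
As $a_{j+1}s_j=\hat v_j+\theta v_j-Ls_j^2$, this is clear if $Ls_j^2\le\hat v_j$. Otherwise $v_j\le2Ls_j^2$, using \eqref{eq:s0} when $j=0$. From $t_{j+2}\le1/L$ we get $a_{j+1}^2\ge L(1+\theta)v_{j+1}\ge2L\theta^2v_j$. Hence $(a_{j+1}s_j)^2\ge\theta^2v_j^2$, which proves the claim.

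Use the setting of Section~\ref{sec:worst} with $I=\{-1,\dots,n\}$ and $\Omega=\X$, and regard $f$ as a polynomial on $\R$. For $0\le k\le n$, let $\varphi_k$ be the quadratic polynomial in $\xi_{-1},\dots,\xi_{k-1}$ determined as follows:
\begin{itemize}
\item $\varphi_k(z_k)=\hat v_k$ for $k<n$, and $\varphi_n(z_n)=(1-\theta)v_{n-1}/2$;
\item $\partial_i\varphi_k(z_k)=a_k$ for $-1\le i<k$;
\item $\partial_i^2\varphi_k=L$ for $0\le i<k$, and all other second partial derivatives in these variables equal $-L$.
\end{itemize}
Define
\[
F_{-1}:=b+\xi_{-1}+\tfrac L2\xi_{-1}^2-U_0,\qquad F_k:=\varphi_k+f(S_k+U_k)-f(S_k)\quad(0\le k\le n).
\]
Since $f(S+U)-f(S)=(LS-1)U+LU^2/2$, all second partial derivatives of $F$ have modulus at most $L$. Also $\partial_nF_k(0)=-1$ for all $k$, and (c) of Lemma~\ref{l:real} holds. For $0\le j<k$ and $\tau\in\R$, direct computation gives
\begin{equation}\label{eq:dphi}
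\partial_j\varphi_k(z_j)=2a_{j+1}-a_j,\qquad\partial_j\varphi_k(0)=1-2Ls_j,\qquad\partial_{-1}\varphi_k(\tau\mathbf u_{-1})=1-L\tau .
\end{equation}
The last formula also holds for $k=0$. In particular, all entries of $F'(0)$ lie in $[-1,1]$.

For $0\le j<k$ we have $F_k(z_j)=\varphi_k(z_j)$ and
\[
\ell_j:=F_k(z_j)+s_j\partial_jF_k(z_j)=\varphi_k(z_{j+1})-e_j,\qquad \varphi_k(z_j)=\ell_j+\hat v_j+\theta v_j-2a_{j+1}s_j .
\]
For $k=n$ and $j=n-1$, we have $a_n=0$ and $e_{n-1}=(1+\theta)v_{n-1}/2$. So $\ell_{n-1}=-\theta v_{n-1}$ and $\varphi_n(z_{n-1})=v_{n-1}$. For $j\le n-2$, the inequality $\varphi_k(z_{j+1})\le v_{j+1}$ implies $\ell_j\le\theta v_j$, and then $\varphi_k(z_j)\le\hat v_j$ by \eqref{eq:as}. By downward induction these two bounds hold for all $0\le j<k\le n$. By \eqref{eq:dphi}, it follows that $F_k(0)=\varphi_k(z_0)-\rho+L\rho^2/2\le b$ for $0\le k\le n$.

For $0\le k\le j<n$, the relations \eqref{eq:oldrows} hold unchanged. The component $F_{-1}$ is affine along each step. It equals $b$ at $0$ and $v_0$ at $z_0$, and it is nonpositive at $z_1,\dots,z_n$ by \eqref{eq:s0}. This proves (a) and (b). Finally, $F_n'(z_n)=0$, and \eqref{eq:last} shows that $F_n(z_n)>0$ is the largest component of $F(z_n)$. So (d) holds, and Lemma~\ref{l:real} completes the proof.
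\end{proof}

\begin{remark}
The two tolerances in \eqref{eq:lipth} compare as follows.
\[
\begin{array}{c|cccc}
h&0.01&0.1&0.25&0.4\\\hline
\tilde\theta_0&0.752&0.382&0.172&0.056\\
\theta_0^*&0.943&0.583&0.266&0.085
\end{array}
\]
For Robinson's exact method, Theorem~\ref{th:lip} replaces the radius $(1-2h)/(4L)$ of \cite{Fer} by the optimal radius $\big(1-\sqrt{h+1/2}\big)/L$.
\end{remark}

\subsection{Under affine invariant Smale's condition}

Let $F$ be analytic and satisfy Robinson's condition at $x_0$. Assume that
\[
0<\gamma:=\sup_{m>1}\left\|\frac{T_{x_0}^{-1}F^{(m)}(x_0)}{m!}\right\|^{1/(m-1)}<\infty,\qquad B(x_0,1/\gamma)\subset\Omega,\qquad p(-F(x_0))\le b .
\]
It is known that \eqref{eq:maj} then holds with $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t+b$; see \cite{Fer} and \cite[Section 4.2]{FSi}.

\begin{theorem}\label{th:smale}
Suppose that $0<\alpha:=b\gamma\le\alpha_0:=3-2\sqrt2$ and
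\[
0\le\theta\le\frac{\alpha_0-\alpha}{\alpha_0+2\alpha}.
\]
Then every run of \eqref{eq:m1}--\eqref{eq:m2} from $x_0$ is well defined and converges to a solution of \eqref{eq:inc}, with the estimates of Theorem~\ref{th:main}(i). The same holds for all $\theta\le\theta_0^*$, and
\[
\theta_0^*=1-\frac{6\alpha}{23-16\sqrt2}+o(\alpha)\qquad(\alpha\to0).
\]
\end{theorem}
\begin{proof}
Here $a(t)=2-(1-\gamma t)^{-2}$ and $\bar t=(1-1/\sqrt2)/\gamma<R$. Integration gives $b+\beta=\int_0^{\bar t}a=\alpha_0/\gamma$ and $\int_0^{\bar t}a^2=(23-16\sqrt2)/(3\gamma)$. By scaling, $\theta_0^*$ depends only on $\alpha$. Now apply Theorem~\ref{th:main}(i), \eqref{eq:two} and Proposition~\ref{p:asy}.
\end{proof}

\begin{remark}
The tolerance obtained in \cite{FSi} is $(1-2\sqrt\alpha-\alpha)/(1+2\sqrt\alpha+\alpha)=1-4\sqrt\alpha+O(\alpha)$. At $\alpha=0.01$ it is about $0.653$, while the explicit bound of Theorem~\ref{th:smale} is about $0.843$.
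\end{remark}

\section{Final remarks}\label{sec:fin}

Under the hypotheses of \cite{FSi}, the best tolerance for the method started at $x_0$ has been determined for every majorant function, together with the exact worst-case residual at each iteration. For $\rho>0$, the criterion strictly improves \eqref{eq:old} for every majorant function, but its optimality has been proved only in the Lipschitz case.

Optimality refers to the whole class $\mathcal P(f)$. The extremal problems use the $\ell_1$ norm, for which least norm steps need not be unique, and their dimension grows with the number of iterations. The convergence statements apply in particular to Hilbert spaces, to equations with invertible derivative and to analytic maps. The best tolerance for each of these subclasses may be larger, and it is not determined here.

\end{document}
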